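# When Hard Partitions Cost Nothing: A Multimodal Contraction Theorem for Partition-Guided GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition-guided GAN cuts the data space into disjoint cells and gives each cell its own generator. It presumes that the distribution inside each cell is simple, which is unclear when modes overlap. We prove that every mixture of $k$ Gaussians with a common covariance can be cut into at most $k$ open connected cells whose conditional laws are generated exactly, with the Lipschitz constant of a single component. No separation is assumed, and the constant does not depend on $k$, the dimension, the means or the weights. This is a special case of a multimodal version of Caffarelli's contraction theorem, valid for mixtures of linear tilts of a smooth strongly log-concave density. For these mixtures, an arbitrarily small increase of the constant lets the cells come from an invertible partitioner whose guides have no spurious local minima.

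We also treat arbitrary data covered by $k$ balls of radius $r\sigma$ and observed with Gaussian noise of level $\sigma$. Here $k$ cells and the constant $\sigma e^{r^2/2}$ suffice, and in the worst case even overlapping generators cannot do better. For general mixtures, exact partitions can be arbitrarily costly. However, when the components have densities on $\mathbb R^d$, a factor $\lambda>1$ in the Lipschitz constant buys an approximate partition with error exponentially small in $d$. All results concern representation, not training.

## 1. Introduction

A generative adversarial network (GAN) [1] produces samples by applying a Lipschitz map to Gaussian noise. Such a map cannot pass from one mode to another without placing mass between them. A common remedy is to use several generators [2, 3].

Armandpour, Sadeghian, Li and Zhou [4] proposed a particular form of this remedy. A *space partitioner* divides the data space into disjoint cells, one generator is trained on each cell, and a *guide* penalizes a generator for leaving its cell. Disjointness is what makes their objective split into independent problems. Their explanation for the method's success is that the distribution on each cell is easier to generate.

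That explanation has a gap. A mixture of simple distributions need not be simple on the cells of a partition. Each cell loses part of its own component and inherits parts of all the others. Even for Gaussians of equal variance, assigning each point to its most likely component can inflate the Lipschitz constant by a power of $k$ (Section 5). This leads to our question:

> If $k$ overlapping generators produce a distribution, can $k$ equally regular generators produce it on disjoint cells?

For a broad class that includes all Gaussian mixtures with a common covariance, the answer is yes, with no loss at all. We grow the components out of $k$ distinct points and move all the mass with one velocity field. Trajectories of a single field cannot meet, so the regions swept out from different points are disjoint. An exact cancellation shows that encounters between these regions cause no additional stretching.

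The results are as follows.

- **A multimodal contraction theorem.** Mixtures of smooth log-Lipschitz perturbations of linear tilts of one strongly log-concave density have exact partitions, with the constant known for $k=1$ (Theorem 2).
- **A sharp bound for noisy data.** For bounded data with Gaussian noise, we find the optimal worst-case constant in terms of a cover of the support (Theorem 3).
- **An admissible partitioner.** When the components differ only by linear tilts, a partitioner of the kind required in [4] attains the constant up to an arbitrarily small increase (Theorem 5).
- **General generators.** Exact partitions can be arbitrarily costly (Theorem 1). For components with densities, approximate partitions are almost free in high dimension (Theorem 6).

## 2. The hard partition problem

Write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. A map $G:\mathbb R^n\to\mathbb R^d$ *generates* the push-forward $G_\#\gamma_n$.

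A **$(k,L)$-partition model** of a distribution $p$ is a Borel partition, up to $p$-null sets, into at most $k$ cells $A_i$, such that each conditional law $p(\cdot\mid A_i)$ is generated by an $L$-Lipschitz map. Our lower bounds allow any latent dimension $n$. Our exact constructions use $n=d$.

Some assumption on the components is needed.

**Theorem 1.**

*(a) Let $\kappa>1$ and $L<\kappa$. For all small $\varepsilon>0$, the mixture $(1-\varepsilon)\mathcal N(0,\kappa^{-2})+\varepsilon\mathcal N(0,1)$ on $\mathbb R$ has no $(2,L)$-partition model.*

*(b) For every $K$ and $L$, some mixture of two $1$-Lipschitz generators $\mathbb R\to\mathbb R^2$ has no $(K,L)$-partition model.*

Both components in (a) have $1$-Lipschitz generators. Thus any mismatch of variances can already make disjointness costly. Part (b) shows that, for general generators, a bounded number of extra cells does not repair this. All proofs are in the Appendix.

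## 3. Related work

**Mode connecting.** Lower bounds for a single Lipschitz generator on multimodal data appear in [4, 5, 6, 7]. They explain why one generator is not enough. They do not give generators for the cells of a partition.

**Lipschitz transport.** Caffarelli [8] proved that a strongly log-concave measure is a Lipschitz image of a Gaussian, with a dimension-free constant. Kim and Milman [9] gave a construction by heat flow. It was extended to Gaussian convolutions of bounded measures by Mikulincer and Shenfeld [10], and to log-Lipschitz perturbations by Fathi, Mikulincer and Shenfeld [11] and Brigati and Pedrotti [12]. For a Gaussian mixture, these bounds grow exponentially with the squared diameter of the means. For $k=1$ our map is the Kim–Milman map, and the Hessian estimates we feed into our argument come from [10, 12]. What is new is the passage to $k$ modes without loss.

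**Decomposing distributions.** Oveis Gharan and Trevisan [13] partition a graph with a higher-order spectral gap into expanders, with losses polynomial in the number of parts. Ge, Lee and Risteski [14] use this to partition Gaussian mixtures into regions of fast mixing, again with polynomial losses in $k$. This is the closest earlier result we know. Theorem 2 has no dependence on $k$ and gives Lipschitz transport, which implies the usual functional inequalities on each cell. Austin [15] and Eldan [16] decompose general measures into pieces with concentration or covariance bounds, rather than exact generators.

**Bridges and flows.** Interpolation by mixtures of Brownian bridges, and the associated deterministic flows, are standard in generative modeling [17, 18, 19]. For finite data sets, the attraction of such flows to data points and the topology of the resulting regions are studied in [20, 21]. The proof of Theorem 6 uses successive lamination, a standard device in the study of microstructure [22].

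## 4. Method

We first construct exact partitions, then realize them with a partitioner and guides, and then turn to arbitrary generators. Throughout, $g_s$ is the density of $\mathcal N(0,sI_d)$, and $P_tf=f*g_t$.

### 4.1. Partitions without loss

**Theorem 2.** *Let $\sigma>0$ and $r\ge0$. Let $V,u_1,\dots,u_k$ be smooth functions on $\mathbb R^d$ with $\nabla^2V\succeq\sigma^{-2}I$ and $|\nabla u_i|\le r/\sigma$. Let $\theta_1,\dots,\theta_k\in\mathbb R^d$ be distinct, and consider a mixture with positive weights*
$$p=\sum_{i=1}^k\pi_ip_i,\qquad p_i(x)\propto\exp\big(-V(x)+\langle\theta_i,x\rangle+u_i(x)\big).$$
*There are disjoint open sets $A_i$ with $p(A_i)=\pi_i$, and diffeomorphisms $G_i:\mathbb R^d\to A_i$, such that*
$$(G_i)_\#\gamma_d=p(\cdot\mid A_i),\qquad \operatorname{Lip}(G_i)\le L:=\sigma e^{2r+r^2/2}.$$

When $r=0$, the constant is Caffarelli's bound $\sigma$ for a single component. For Gaussians with common covariance $\Sigma$, it is $\|\Sigma\|^{1/2}$. Components with equal means can be merged first.

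Composing with $G_i$ transfers Gaussian inequalities to the cell. For example, every smooth $f$ on $A_i$ satisfies
$$\operatorname{Var}(f)\le L^2\,\mathbb E|\nabla f|^2,\qquad \operatorname{Ent}(f^2)\le2L^2\,\mathbb E|\nabla f|^2$$
under $p(\cdot\mid A_i)$.

The next theorem assumes no mixture model.

**Theorem 3.** *Let $X$ take values in a union of $k$ closed balls of radius $r\sigma$ in $\mathbb R^d$. Let $p$ be the law of $X+\sigma Z$, with $Z\sim\gamma_d$ independent of $X$. Then $p$ has a $(k,\sigma e^{r^2/2})$-partition model whose cells are open and diffeomorphic to $\mathbb R^d$.*

*The constant is optimal for every $k,d,r$. For each $L<\sigma e^{r^2/2}$, some such $p$ is not a mixture of $k$ generators with Lipschitz constant $L$, even if overlaps are allowed.*

The constructions in both theorems come from one principle. Factor each component into a Gaussian and a remainder. The positions of the Gaussians then cost nothing, and only the remainders matter.

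**Theorem 4.** *Let $m_1,\dots,m_k\in\mathbb R^d$ be distinct. Let $h_1,\dots,h_k$ be smooth positive functions of at most exponential growth, such that*
$$p(x)=\sum_i h_i(x)\,g_1(x-m_i)$$
*is a probability density. Let $\pi_i$ be the mass of the $i$-th term. Suppose that $a:(0,1]\to[0,\infty)$ is continuous and integrable, and that*
$$\nabla^2\log P_t\Big(\sum_ic_ih_i\Big)\preceq a(t)I\qquad\text{for all }c_1,\dots,c_k>0,\ 0<t\le1.\tag{1}$$
*Then the conclusion of Theorem 2 holds with $L=\exp\big(\tfrac12\int_0^1a(t)\,dt\big)$.*

The construction is explicit. For $0<s\le1$, put
$$F_i=g_s(\cdot-m_i),\qquad H_i=P_{1-s}h_i,\qquad v(s,\cdot)=\frac{\sum_i(F_i\nabla H_i-H_i\nabla F_i)}{2\sum_iF_iH_i}.\tag{2}$$
Then $G_i(z)$ is the position at time $1$ of the trajectory of $v$ that leaves $m_i$ as $m_i+\sqrt s\,z+o(\sqrt s)$.

### 4.2. The partitioner and its guides

In [4], a partitioner consists of a $C^1$ feature map $\phi:\mathbb R^d\to\mathbb R^d$ satisfying $|\phi(x)-\phi(y)|\ge c_0|x-y|$ for some $c_0>0$, followed by affine logits $f_1,\dots,f_k$. Call such a partitioner *admissible*. Its guides and cells are
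$$R_i(x)=\sum_j\big(f_j(\phi(x))-f_i(\phi(x))\big)_+,\qquad A_i=\{R_i=0\}.$$

**Theorem 5.** *In Theorem 2, assume $u_1=\dots=u_k$, and let $L'>L$. There are a $C^1$ diffeomorphism $\phi$ of $\mathbb R^d$ with $|\phi(x)-\phi(y)|\ge|x-y|$, and affine functions $f_1,\dots,f_k$, with the following property. On each polyhedron $\{f_i=\max_jf_j\}$, the density of $\phi_\#p$ equals $e^{-W_i}$ with $\nabla^2W_i\succeq(L')^{-2}I$.*

*The cells of this partitioner are connected and form a $(k,L')$-partition model of $p$. Every local minimum of every guide is global.*

The lower bound on $\phi$ was imposed in [4] to make the guides reliable. For these mixtures, it is compatible with exact generation at essentially the constant of Theorem 2.

### 4.3. Arbitrary generators

Theorem 1 rules out an exact lossless statement for all mixtures. In high dimension, a very small error removes the obstruction for components with densities.

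**Theorem 6.** *Let $p=\sum_{i=1}^k\pi_ip_i$, where the $p_i$ are arbitrary probability densities on $\mathbb R^d$. For every $\lambda>1$ and $\varepsilon>0$, there are $\lambda$-Lipschitz homeomorphisms $T_i$ of $\mathbb R^d$ and a partition $A_1,\dots,A_k$ such that*
$$\sum_i\big\|\pi_i\,(T_i)_\#p_i-p\,\mathbf 1_{A_i}\big\|_{L^1}\le2\Big(1-\big(1-\tfrac1\lambda\big)^2\Big)^d+\varepsilon.\tag{3}$$
*If $d\ge2$, the partition can be taken from an admissible partitioner.*

If each $p_i$ has an $L$-Lipschitz generator $G_i$, the new generators $T_i\circ G_i$ are $\lambda L$-Lipschitz. The right side of (3) bounds both the $L^1$ error of their mixture and the probability that a sample leaves its assigned cell. It does not depend on $k$. These cells are finely interlaced, and we give no bound on the conditioning of their partitioner.

### 4.4. Connection to diffusion models

When the $h_i$ are constant, (2) is the probability-flow field [17] for the weighted data set $\{m_i\}$. Up to a null set, $A_i$ consists of the noisy points that the exact deterministic sampler sends to $m_i$. Theorem 2 says that the noisy distribution, conditioned on any one of these regions, is a contraction of the Gaussian noise. This holds for every finite data set and every noise level.

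## 5. Examples

**The Bayes partition can fail.** Take $\frac12\mathcal N(0,1)+\frac12\mathcal N(R,1)$ with $R^2=2\log(k-1)$ and $k\ge3$. Split the second term into $k-1$ equal components. The first component is the most likely one on $(-\infty,R]$.

On that cell, the conditional density at $R/2$ is $O(k^{-1/4})$, while the masses on its two sides are bounded below. By (4) in the Appendix, its generator needs a Lipschitz constant of order at least $k^{1/4}$. This persists when the repeated means are perturbed slightly. Theorem 2 gives the constant $1$.

**A shared network.** Suppose the generators are $z\mapsto N(m_i+z)$, where $N$ is injective and $L$-Lipschitz. Apply Theorem 2 to the latent Gaussian mixture and push the cells forward by $N$. This gives a $(k,L)$-partition model of the same distribution. The components may be far from log-concave and may lie on a low-dimensional manifold.

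**Image dimensions.** For $d=32\cdot32\cdot3$ and $\lambda=1.1$, the first term on the right of (3) is below $2\cdot10^{-11}$.

## 6. Conclusion

For Gaussian mixtures with a common covariance, requiring disjoint cells costs nothing in the Lipschitz constant, however much the modes overlap. More generally, the heat-flow bounds covered by Theorem 4 pass from one mode to any number of modes unchanged. For arbitrary components with densities, disjointness is almost free in high dimension if a small error is allowed.

We have not bounded the size of networks that implement these maps, nor shown that training finds them. It also remains open whether Gaussians with unequal covariances admit exact $k$-cell partitions with a loss depending only on the ratio of the largest to the smallest variance.

## References

[1] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[2] Q. Hoang, T. D. Nguyen, T. Le, D. Phung. MGAN: Training generative adversarial nets with multiple generators. ICLR, 2018.

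[3] M. Khayatkhoei, M. Singh, A. Elgammal. Disconnected manifold learning for generative adversarial networks. NeurIPS, 2018.

[4] M. Armandpour, A. Sadeghian, C. Li, M. Zhou. Partition-guided GANs. CVPR, 2021.

[5] U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: a no GAN's land. ICML, 2020.

[6] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.

[7] T. Issenhuth, U. Tanielian, J. Mary, D. Picard. Unveiling the latent space geometry of push-forward generative models. ICML, 2023.

[8] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[9] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.

[10] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. Geometric Aspects of Functional Analysis, 2023.

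[11] M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. Calc. Var. PDE, 2024.

[12] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

[13] S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA, 2014.

[14] R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736.

[15] T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IHÉS, 2018.

[16] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[17] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[18] S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. JMLR, 2023.

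[19] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

[20] Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. ICML, 2025.

[21] E. Pierret, J. Hertrich, S. Hurault, J. Delon. Tessellations of semi-discrete flow matching. Preprint, 2026.

[22] S. Müller. Variational models for microstructure and phase transitions. Lecture Notes in Math. 1713, 1999.

[23] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

[24] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Appendix A. Proofs

We use three published facts. Below, $\Phi$ is the standard normal distribution function.

**Fact 1 (Gaussian isoperimetry [23]).** If a real random variable $Y$ is an $L$-Lipschitz function of a standard Gaussian vector, its law is $T_\#\gamma_1$ for a nondecreasing $L$-Lipschitz map $T:\mathbb R\to\mathbb R$.

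Consequently, its support is an interval. A subset of that interval with probability zero is Lebesgue-null, since $T$ maps null sets to null sets. Also, for $x<x'$,
$$\Phi^{-1}\big(\mathbb P(Y>x)\big)-\Phi^{-1}\big(\mathbb P(Y>x')\big)\ge\frac{x'-x}{L}\tag{4}$$
whenever both probabilities lie in $(0,1)$.

**Fact 2 (Poincaré, log-Sobolev and Talagrand inequalities [24]).** Let $\mu_0\propto e^{-W}$ on $\mathbb R^d$, with $\nabla^2W\succeq I/t$. Then $\operatorname{Cov}(\mu_0)\preceq tI$. If $\mu\propto e^u\mu_0$ with $u$ smooth and Lipschitz, then the quadratic Wasserstein distance satisfies $W_2(\mu,\mu_0)^2\le t^2\int|\nabla u|^2\,d\mu$.

**Fact 3 (Caffarelli [8]).** A probability density proportional to $e^{-W}$ on a convex set with nonempty interior, where $\nabla^2W\succeq L^{-2}I$, is generated by an $L$-Lipschitz map on $\mathbb R^d$.

### A.1. Proof of Theorem 1

**(a)** Suppose a model exists. By Fact 1, each cell is an interval up to a null set. By symmetry, we may assume that one cell contains $[0,\infty)$. Its mass is at least $1/2$.

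Let $t(x)=p((x,\infty))$. Differentiate (4) for this cell and use $\Phi'(\Phi^{-1}(q))\sim q\sqrt{2\log(1/q)}$ as $q\to0$. This gives
$$L\ge(1+o(1))\,\frac{t(x)}{p(x)}\sqrt{2\log(1/t(x))}\qquad\text{as }t(x)\to0.$$

Fix $\max(1,L)<\kappa'<\kappa$, and choose $x>0$ by $\varepsilon=e^{-(\kappa'^2-1)x^2/2}$. As $\varepsilon\to0$, the wide component dominates at and beyond $x$. Hence $p(x)\sim e^{-\kappa'^2x^2/2}/\sqrt{2\pi}$ and $t(x)\sim p(x)/x$. The lower bound tends to $\kappa'>L$, a contradiction.

**(b)** Put $b(t)=\sum_{j=1}^{K+1}(\frac12-|t-2j|)_+$. Give weight $1-\varepsilon$ to the generator $z\mapsto(z/2,b(z/2))$ and weight $\varepsilon\le\frac12$ to $z\mapsto(z,0)$.

Let $D_j$ and $D_j'$ be the open discs about $(2j,0)$ of radii $1/4$ and $1/8$. They miss the graph of $b$. Over the interval $[2j+\frac12,2j+\frac32]$, the support of the mixture is a single horizontal segment $S_j$. For some $c>0$ depending only on $K$,
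$$c\varepsilon\le p(D_j')\le p(D_j)\le\varepsilon,\qquad p(S_j)\ge c.$$

Suppose a $(K,L)$-partition model exists. If a cell gives positive mass to two of the discs $D_j$, Fact 1 applied to the first coordinate shows that it contains almost all of some $S_j$. Its mass is then at least $c$.

There are $K+1$ discs, so some $D_j$ receives mass only from cells of this kind. One of them, $A$, has $p(A\cap D_j')\ge c\varepsilon/K$. Apply (4) to minus the distance from $(2j,0)$, under $p(\cdot\mid A)$. For small $\varepsilon$ we get
$$\Phi^{-1}(\varepsilon/c)-\Phi^{-1}(c\varepsilon/K)\ge\frac1{8L}.$$
The left side tends to zero with $\varepsilon$, a contradiction. ∎

### A.2. Proof of Theorem 4

**Step 1: the interpolation.** Use the notation of (2), and set $\rho_s=\sum_iF_iH_i$. Then $\rho_1=p$. The functions $H_i$ are positive and smooth on $[0,1]\times\mathbb R^d$, and $H_i(0,m_i)=\pi_i$.

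Since $\partial_sF_i=\frac12\Delta F_i$ and $\partial_sH_i=-\frac12\Delta H_i$, we have
$$\partial_s\rho_s+\operatorname{div}(\rho_sv)=0.\tag{5}$$

**Step 2: a one-sided bound.** Fix a unit vector $e$, and put
$$\omega_i=\frac{F_iH_i}{\rho_s},\qquad \alpha_i=\partial_e\log F_i,\qquad \beta_i=\partial_e\log H_i.$$
Write $\mathbb E_\omega$ for averaging over $i$ with weights $\omega_i$. Then
$$2\langle v,e\rangle=\mathbb E_\omega(\beta-\alpha),\qquad \partial_e\alpha_i=-\frac1s,\qquad \partial_e\omega_i=\omega_i\big(\alpha_i+\beta_i-\mathbb E_\omega(\alpha+\beta)\big).$$
Differentiating the first identity gives
$$\begin{aligned}
2\langle e,\nabla v\,e\rangle
&=\frac1s+\mathbb E_\omega\partial_e\beta+\operatorname{Cov}_\omega(\beta-\alpha,\beta+\alpha)\\
&=\frac1s+\big[\mathbb E_\omega\partial_e\beta+\operatorname{Var}_\omega\beta\big]-\operatorname{Var}_\omega\alpha.
\end{aligned}$$
The mixed terms cancel. The term $\operatorname{Var}_\omega\alpha$, which can be large when the centers are far apart, has a favorable sign.

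At a given point $(s,x)$, freeze the constants $c_i=F_i(s,x)$. The bracket equals $\partial_e^2\log\sum_ic_iH_i$ at that point. By (1),
$$\langle e,\nabla v\,e\rangle\le\frac1{2s}+\frac{a(1-s)}2\qquad(0<s<1).\tag{6}$$

**Step 3: starting at a center.** Fix $i$, and substitute $s=\tau^2$ and $x=m_i+\tau z$. The equation $dx/ds=v$ becomes $dz/d\tau=\tilde v(\tau,z)$, where
$$\tilde v=2v-\frac z\tau=\sum_j\omega_j\nabla\log H_j+\frac1{\tau^2}\sum_{j\ne i}\omega_j(m_i-m_j).$$
Here $\omega_j=E_jH_j/\sum_lE_lH_l$, with
$$E_j=\frac{F_j}{F_i}=\exp\Big(-\frac{|m_j-m_i|^2}{2\tau^2}+\frac{\langle m_j-m_i,z\rangle}{\tau}\Big).$$
For $j\ne i$, the function $E_j$ and all its derivatives vanish faster than any power of $\tau$, locally uniformly in $z$. Hence $\tilde v$ extends smoothly to $[0,1]\times\mathbb R^d$.

By (6), for $0<\tau<1$,
$$\langle\tilde v(\tau,z)-\tilde v(\tau,z'),z-z'\rangle\le\tau\,a(1-\tau^2)\,|z-z'|^2.$$
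Taking $z'=0$, Grönwall's inequality shows that every solution starting at $\tau=0$ exists up to $\tau=1$. Define $G_i(z(0))=m_i+z(1)$. Applying Grönwall's inequality to two solutions gives
$$\operatorname{Lip}(G_i)\le\exp\int_0^1\tau\,a(1-\tau^2)\,d\tau=L.$$
As a translate of the flow map of a smooth field, $G_i$ is a diffeomorphism onto an open set $A_i$.

**Step 4: cells and their laws.** The backward trajectory of $v$ from a point of $A_i$ tends to $m_i$ as $s\to0$. Trajectories are unique for $s>0$, and the centers are distinct. So the sets $A_i$ are disjoint.

In the new variables, the density is
$$\tilde\rho_\tau(z)=\tau^d\rho_{\tau^2}(m_i+\tau z)=g_1(z)\sum_jE_jH_j.$$
It is smooth up to $\tau=0$, where it equals $\pi_ig_1$. By (5), it solves the continuity equation for $\tilde v$. Liouville's formula gives
$$p(G_i(z))\det\nabla G_i(z)=\pi_ig_1(z).$$
Thus $p(A_i)=\pi_i$ and $(G_i)_\#\gamma_d=p(\cdot\mid A_i)$. Since $\sum_i\pi_i=1$, the cells cover $\mathbb R^d$ up to a null set. ∎

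### A.3. Proof of Theorem 2

Rescale so that $\sigma=1$. Put $m_i=\theta_i$ and $U=V-|x|^2/2$, which is convex. Then $\pi_ip_i=h_i\,g_1(\cdot-m_i)$, where $h_i$ is a constant multiple of $e^{-U+u_i}$. These functions grow at most exponentially.

Every positive combination of the $h_i$ has the form $h=e^{-U+u}$ with $|\nabla u|\le r$, because $\nabla u$ is a convex combination of the $\nabla u_i$. We recall the estimate of [12] for such $h$.

Fix $t$ and $x$, and let $\mu\propto h\,g_t(\cdot-x)$ and $\mu_0\propto e^{-U}g_t(\cdot-x)$. Differentiating under the integral gives
$$\nabla^2\log P_th(x)=t^{-2}\operatorname{Cov}(\mu)-t^{-1}I.$$
By Fact 2, $\operatorname{Cov}(\mu_0)\preceq tI$ and $W_2(\mu,\mu_0)\le rt$. So the standard deviation of $\mu$ in any direction is at most $\sqrt t+rt$. Therefore
$$-t^{-1}I\preceq\nabla^2\log P_th\preceq a_r(t)I,\qquad a_r(t):=\frac{2r}{\sqrt t}+r^2.\tag{7}$$
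Since $\frac12\int_0^1a_r=2r+r^2/2$, Theorem 4 applies. ∎

### A.4. Proof of Theorem 3

Again take $\sigma=1$.

**Construction.** Split the law of $X$ into at most $k$ nonzero measures $\nu_i$, supported in balls of radius $r$ with distinct centers $m_i$. Then $\nu_i*g_1=h_i\,g_1(\cdot-m_i)$, where
$$h_i(x)=\int\exp\Big(\langle y-m_i,x-m_i\rangle-\tfrac12|y-m_i|^2\Big)\,d\nu_i(y).$$
Each function $P_t\sum_ic_ih_i$ is the Laplace transform of a positive measure on the closed ball of radius $r$ about the origin. The Hessian of its logarithm is the covariance of a probability measure on that ball. Thus (1) holds with $a=r^2$, and Theorem 4 gives the model.

**Optimality.** Let $X$ be uniform on the points $(jM\pm r)e_1$, $1\le j\le k$. Suppose that, for every integer $M$, the law of $X+Z$ is a mixture of $k$ generators with Lipschitz constant $L$. By Fact 1, their first coordinates are represented by nondecreasing $L$-Lipschitz maps $T_i^M:\mathbb R\to\mathbb R$.

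Pass to a subsequence $M\to\infty$ along which the weights converge and each $T_i^M-jM$ either converges locally uniformly or tends to $\pm\infty$. In the first case, say that $i$ is *attached* to $j$. Each $i$ is attached to at most one $j$.

The first marginal, shifted by $-jM$, converges vaguely to $D/k$, where $D=\frac12\mathcal N(-r,1)+\frac12\mathcal N(r,1)$. Unattached generators contribute nothing to this limit. So every $j$ has an attached generator, and by counting it has exactly one.

Its limit is a nondecreasing $L$-Lipschitz map $T$ with $T_\#\gamma_1=D$. Then $T(0)=0$, and
$$L\ge T'(0)=\frac{\Phi'(0)}{\Phi'(r)}=e^{r^2/2}.\qquad∎$$

### A.5. Proof of Theorem 5

Take $\sigma=1$. Since the $u_i$ coincide, we can write
$$p=h\sum_ic_i\,g_1(\cdot-m_i),\qquad h=e^{-U+u},$$
with $c_i>0$, $U$ convex and $|\nabla u|\le r$. We start the flow at a small time $\varepsilon$, from a *maximum* of Gaussians. Put
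$$Q_\varepsilon=\max_ic_i\,g_\varepsilon(\cdot-m_i),\qquad Q_s=P_{s-\varepsilon}Q_\varepsilon\quad(\varepsilon\le s\le1).$$
The $i$-th term is maximal on the polyhedron $C_i$ where the affine function $\langle m_i,y\rangle-|m_i|^2/2+\varepsilon\log c_i$ is maximal. For small $\varepsilon$, the interior of $C_i$ contains $m_i$.

**Step 1: at time one, the maximum is uniformly close to the sum.** Let $\ell_i(x)=\log(c_ig_1(x-m_i))$ and $\omega_i=e^{\ell_i}/\sum_je^{\ell_j}$. Gaussian conditioning gives
$$Q_1=(1-\delta)\sum_ie^{\ell_i},\qquad \delta=\sum_i\omega_iq_i,$$
where
$$q_i(x)=\mathbb P\Big(m_i+\varepsilon(x-m_i)+\sqrt{\varepsilon(1-\varepsilon)}\,Z\notin C_i\Big).$$
The event in this probability says that, for some $j\ne i$,
$$\varepsilon(\ell_j-\ell_i)+\sqrt{\varepsilon(1-\varepsilon)}\,\langle Z,m_j-m_i\rangle>\frac{1-\varepsilon}2|m_j-m_i|^2.$$
If $\max_j(\ell_j-\ell_i)\le\varepsilon^{-1/2}$, its probability tends to zero uniformly in $x$. Otherwise $\omega_i\le\exp(-\varepsilon^{-1/2})$. Hence $\sup\delta\to0$ as $\varepsilon\to0$.

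Next, $|\nabla\omega_i|\le\omega_i\max_j|m_i-m_j|$. Differentiating the Gaussian kernel gives $|\nabla q_i|\le\sqrt{\varepsilon/(1-\varepsilon)}$. So $\sup|\nabla\delta|\to0$ as well. Consequently
$$p=\tilde h\,Q_1,\qquad \tilde h=\frac h{1-\delta}=e^{-U+\tilde u},$$
where $\tilde u$ is smooth and $r_\varepsilon$-Lipschitz, with $r_\varepsilon\to r$.

**Step 2: the flow.** As in (5), the densities $\rho_s=Q_s\,P_{1-s}\tilde h$ are transported by
$$v=\tfrac12\nabla\log P_{1-s}\tilde h-\tfrac12\nabla\log Q_s.$$
Write $Q_\varepsilon=g_\varepsilon e^M$, where $M$ is convex and Lipschitz. Then
$$Q_s(x)=g_s(x)\,\mathbb E\exp M\Big(\frac\varepsilon sx+\sqrt{\frac{\varepsilon(s-\varepsilon)}s}\,Z\Big).$$
Thus $\log(Q_s/g_s)$ is convex, and it is Lipschitz uniformly in $s$. Together with (7), this gives
$$\nabla v\preceq\tfrac12\big(s^{-1}+a_{r_\varepsilon}(1-s)\big)I.$$

The field is smooth on $(\varepsilon,1]\times\mathbb R^d$. Since $Q_\varepsilon$ is positive and Lipschitz, on compact sets $v$ is bounded and $|\nabla v|=O((s-\varepsilon)^{-1/2})$, which is integrable. Therefore the flow $\Psi$ from time $\varepsilon$ to time $1$ is an injective local $C^1$ diffeomorphism. Grönwall's inequality shows that it is defined everywhere, with
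$$\operatorname{Lip}(\Psi)\le\Lambda:=\varepsilon^{-1/2}e^{2r_\varepsilon+r_\varepsilon^2/2}.$$

It is also onto. A backward trajectory exists for a short time from $s=1$. On the remaining interval, $v$ has at most linear growth, by (7) and the formula for $Q_s$. Liouville's formula now gives $\Psi_\#\rho_\varepsilon=p$.

**Step 3: the cells.** On $C_i$ we have $\rho_\varepsilon=c_i\,g_\varepsilon(\cdot-m_i)\,P_{1-\varepsilon}\tilde h$, so
$$-\nabla^2\log\rho_\varepsilon\succeq\big(\varepsilon^{-1}-a_{r_\varepsilon}(1-\varepsilon)\big)I.$$
Set $\phi=\Lambda\Psi^{-1}$, and rescale the affine functions so that their polyhedra are $\Lambda C_i$. Then $\phi$ does not decrease distances. On $\Lambda C_i$, the potential of $\phi_\#p$ has Hessian at least
$$\Lambda^{-2}\big(\varepsilon^{-1}-a_{r_\varepsilon}(1-\varepsilon)\big)I.$$
The coefficient tends to $L^{-2}$, so it exceeds $(L')^{-2}$ for small $\varepsilon$.

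Apply Fact 3 on each polyhedron and compose with the $1$-Lipschitz map $\phi^{-1}$. This gives the generators. The cells are $C^1$ images of convex polyhedra, so they are connected and overlap only in null sets. Each guide is a convex function composed with a homeomorphism, so its local minima are global. ∎

### A.6. Proof of Theorem 6

For a tuple $\rho=(\rho_1,\dots,\rho_k)$ of nonnegative integrable functions, set
$$S(\rho)=\sum_i\rho_i,\qquad J(\rho)=\int\Big(S-\frac{\sum_i\rho_i^2}S\Big),$$
with integrand zero where $S=0$. The partial derivatives of the integrand lie in $[0,2]$, so $J$ is Lipschitz in $L^1$. Also $\int(S-\max_i\rho_i)\le J(\rho)$.

Fix $1<\lambda'<\lambda$, and put $\beta=1-1/\lambda'$. We use each coordinate once to reduce $J$.

**Claim.** *Given $\rho$, a coordinate $j$ and $\eta>0$, there are bi-Lipschitz homeomorphisms $B_i$ such that the tuple $\rho_i'=(B_i)_\#\rho_i$ satisfies*
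$$\|S(\rho')-S(\rho)\|_{L^1}\le\eta,\qquad J(\rho')\le(1-\beta^2)J(\rho)+\eta.$$
*Almost everywhere, $\nabla B_i$ is within $\eta$ of a diagonal matrix whose $j$-th entry lies in $(0,\lambda']$ and whose other diagonal entries are $1$.*

*Proof of the claim.* Push-forward does not increase $L^1$ distances. By approximation, we may therefore assume that $\rho$ is constant with positive entries on each of finitely many disjoint cubes, and zero elsewhere.

On one cube write $\rho_i=Sw_i$, where $\sum_iw_i=1$. Divide $[0,1)$ into intervals $I_i$ of lengths $w_i$. Extend
$$\psi_i=1-\beta+\frac\beta{w_i}\mathbf 1_{I_i}$$
periodically. It has mean one. Let $t_i$ be the inverse of $y\mapsto\int_0^y\psi_i$. Its slopes lie in $(0,\lambda']$, and $|t_i(x)-x|\le1$.

Choose a smooth cutoff $0\le\chi\le1$, supported inside the cube and equal to $1$ outside a thin rim. On the cube, define
$$B_i(x)=x+\chi(x)\,\frac{t_i(Nx_j)-Nx_j}N\,e_j.$$
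Let $B_i$ be the identity outside the cubes. For large $N$, it is a bi-Lipschitz homeomorphism that preserves each cube and has the required derivative.

Away from a slightly larger rim, the new densities are $Sw_i\psi_i(Nx_j)$. They sum to $S$. Where $Nx_j\in I_l$ modulo $1$, their proportions are $w'=(1-\beta)w+\beta e_l\in\mathbb R^k$. The average of $1-|w'|^2$ over a period is
$$\sum_lw_l\Big(1-|(1-\beta)w+\beta e_l|^2\Big)=(1-\beta^2)(1-|w|^2).$$
The total mass in each cube is unchanged, so the rims carry arbitrarily little mass. Taking thin rims and then large $N$ proves the claim.

**Iteration.** Start with $\rho_i=\pi_ip_i$, for which $J\le1$, and apply the claim for $j=1,\dots,d$. Let $T_i$ be the composition of the resulting maps. Each coordinate is stretched only once. Hence $\operatorname{Lip}(T_i)\le\lambda'+o(1)\le\lambda$ as $\eta\to0$.

For the final tuple $\rho$, let $A_i$ be the set where $\rho_i$ is largest, with ties broken by index. Then
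$$\sum_i\|\rho_i-p\mathbf 1_{A_i}\|_{L^1}\le2J(\rho)+\|S(\rho)-p\|_{L^1}\le2(1-\beta^2)^d+3d\eta.$$
Taking $\lambda'$ close to $\lambda$ and then $\eta$ small gives (3), with room to spare.

**An admissible partitioner.** Let $d\ge2$. Approximate each $A_i$ in $p$-measure by a finite union of closed balls, with all the balls pairwise disjoint. Fix affine logits whose $k$ polyhedra have nonempty, disjoint interiors.

Compactly supported diffeomorphisms of $\mathbb R^d$ act transitively on finite tuples of distinct points. So one of them moves the center of every ball into the interior of the corresponding polyhedron. Precompose it with a compactly supported diffeomorphism that shrinks each ball sufficiently toward its center.

The resulting map $\phi$ is smooth and bi-Lipschitz, and it assigns every ball to the correct cell. The partition has changed on a set of arbitrarily small $p$-measure, so (3) still holds. ∎
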